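# ERROR CURVES OF THE ITERATIVE PROPORTIONAL FITTING PROCEDURE: REALIZATION, OPTIMAL APPROXIMATION, AND TERRACES

Claude

*Autonomous unpublished manuscript*

Pukelsheim and Simeone showed that the $L_1$-error of the Iterative Proportional Fitting procedure is nonincreasing and tends to a cut value. We study how much more can be said about its course, for marginals of total one. Every finite, strictly decreasing sequence in $(0,1)$ is the exact beginning of the error curve of a positive matrix, even under uniform marginals. The number of errors that can be prescribed at will for $k\times k$ matrices is of order $k$. When the marginals are held fixed and time is stretched, error curves tend to step functions. Those of $k\times k$ matrices approximate every nonincreasing function with values in $[0,1]$, with worst-case distance $(1+o(1))/(2k^2)$. The largest number of levels of such a step function lies between $2^{k-2}$ and $4^k$.

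*Key words and phrases.* Biproportional fitting, matrix scaling, Sinkhorn algorithm, prescribed convergence curve, stagnation.

**1. Introduction.** The Iterative Proportional Fitting (IPF) procedure starts from a nonnegative $k\times\ell$ *weight matrix* $A$ without zero rows or columns, where $k,\ell\ge2$, and from positive *marginals* $r$ and $s$. Unless stated otherwise, each marginal vector sums to one. Odd steps scale the rows to the sums $r_i$, and even steps scale the columns to the sums $s_j$. The matrix $A(t)$ obtained in step $t\ge1$ has the $L_1$-error

$$f(t)=\frac12\sum_i|a_{i+}(t)-r_i|+\frac12\sum_j|a_{+j}(t)-s_j|.$$

Pukelsheim and Simeone (2009, Lemma 1 and Theorem 3) proved that

$$f(t+1)\le f(t),\qquad \lim_{t\to\infty}f(t)=\max_I\big(r_I-s_{J_A(I)}\big).\tag{1}$$

Here $I$ ranges over the row subsets, $J_A(I)$ consists of the columns with a positive weight in some row of $I$, and $r_I,s_J$ are partial sums.

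One might hope to add to (1) some regularity of the descent, such as convexity, or a guarantee that the error stagnates at only a few levels before reaching its limit. We show that neither holds. The freedom of the error curve of a $k\times k$ problem has three different orders of magnitude.

- Step by step, the number of errors that can be prescribed exactly is of order $k$ (Theorems 1 and 2).
- On a slow time scale, $k^2+O(k)$ drops of the error can be placed at arbitrary times, and no more (Theorem 3 and its proof).
- The number of levels at which the error stagnates can be exponential in $k$, even for positive weights (Theorem 4).

*1.1. The literature on the error function.* The $L_1$-analysis was developed further by Pukelsheim (2014). Gietl and Reffel (2013) proved that the even and the odd iterates both converge. Aas (2014) and Hayashi, Hirai and Sakabe (2024) describe the block structure of the limits. For rates of convergence see Chakrabarty and Khanna (2021), Léger (2021), He (2026) and Wang (2026a). Cohen and Nathanson (2020) showed that a fit attained in finitely many steps is attained within two. Our Lemma 3 is a quantitative relative of their result. We know of no earlier work that determines which curves occur.

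The limiting dynamics for weights $e^{-\beta c_{ij}}$, as $\beta\to\infty$, is the subject of Wang (2026b). Section 4 gives a version of this limit, and we claim no novelty for its idea. We include proofs because our lower bound must cover arbitrary sequences of weight matrices, with zeros. The entropy estimate used there is of the kind found in Csiszár and Tusnády (1984) and Léger (2021).

*1.2. The literature on related constructions.* Our question is modelled on the theorem of Greenbaum, Pták and Strakoš (1996) that GMRES can follow any nonincreasing convergence curve. The doubling mechanism of Section 6 is adapted from Zadeh's (1973) bad networks for minimum cost flow algorithms. The work here lies in making the IPF procedure, which scales all rows at once, pass through the corresponding cuts one after another.

*1.3. Section overview.* Section 2 characterizes the positive initial segments of the error curves of positive matrices. Section 3 shows that the size of the matrices used is of the right order. Section 4 introduces the slow-time limits of error curves, called profiles. Section 5 contains our main result: the worst-case distance $\Delta(k,\ell)$ from a nonincreasing function to the $k\times\ell$ profiles satisfies

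$$\frac1{2(k+1)(\ell+1)}\le\Delta(k,\ell)\le\frac1{2(k-1)(\ell-1)}.$$

Section 6 constructs an error curve that descends through a finite stage of a Cantor set.

*1.4. Notation.* A *line* is a row or a column. Row $i$ and column $j$ are *adjacent* when $a_{ij}>0$. We put $e_i(t)=a_{i+}(t)-r_i$ for rows and $e_j(t)=a_{+j}(t)-s_j$ for columns. A line is *overweighted* or *underweighted* when this number is positive or negative. The positive parts and the negative parts each sum to $f(t)$. For even $t$, the definition of the procedure gives

$$e_j(t+1)=-\sum_i\frac{a_{ij}(t)}{a_{i+}(t)}\,e_i(t),\tag{2}$$

$$e_i(t)=-\sum_j\frac{a_{ij}(t)}{s_j}\,e_j(t-1).\tag{3}$$

For odd $t$ the same holds with rows and columns interchanged, where (3) requires $t\ge3$. Multiplying both marginal vectors by a constant multiplies $f$ by that constant. The error of a block-diagonal problem is the sum of the errors of its blocks.

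**2. Prescribed Errors.** We first identify the steps in which the error strictly decreases.

LEMMA 1 (CANCELLATION). (i) *We have $f(t+1)<f(t)$ if and only if some line is adjacent to both an overweighted and an underweighted line of $A(t)$.*

(ii) *If $f(t)=f(t+1)>f(t+2)$, then $f(t+2)>f(t+4)$.*

PROOF. (i) Take absolute values in (2) and sum over $j$. The coefficients of each $e_i(t)$ add up to one. The triangle inequality is strict exactly when some sum contains terms of both signs.

(ii) By (i), some line $c$ is adjacent to lines $x$ and $y$ that are, respectively, overweighted and underweighted at step $t+1$. By (2), $x$ has a neighbor $x'$ that is underweighted at step $t$, and $y$ has a neighbor $y'$ that is overweighted at step $t$.

Since $f(t)=f(t+1)$, all neighbors of $x'$ are overweighted at step $t+1$. Hence $x'$ is underweighted again at step $t+2$, and likewise $y'$ is overweighted. If $f(t+3)<f(t+2)$, we are done. Otherwise $x$ is overweighted and $y$ is underweighted at step $t+3$, and their common neighbor $c$ forces $f(t+4)<f(t+3)$. □

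Thus not every nonincreasing sequence is an error curve. Strictly decreasing sequences meet no obstruction. Our building block has the zero pattern of the examples of Pukelsheim and Simeone.

LEMMA 2 (LOGISTIC CURVES). *Let $0<q<1$, $w>0$ and $g_t=(1-q)/(1+wq^t)$. The problem*

$$A=\begin{pmatrix}q&0\\ g_1&1-g_1\end{pmatrix},\qquad r=(q,1),\qquad s=(1,q),$$

*whose marginals have total $1+q$, has the error $f(t)=(1-q)\,wq^t/(1+wq^t)$.*

PROOF. The numbers $g_t$ satisfy $g_{t+1}=g_t/(g_t+q)$. By induction,

$$A(t)=\begin{pmatrix}q&0\\ g_t&1-g_t\end{pmatrix}\ \text{ for odd }t,\qquad A(t)=\begin{pmatrix}1-g_t&0\\ g_t&q\end{pmatrix}\ \text{ for even }t.$$

In both cases $f(t)=1-q-g_t$. □

THEOREM 1 (REALIZATION). *For positive numbers $\varphi_1,\dots,\varphi_T$ the following statements are equivalent:*

(a) *Some positive weight matrix, with some marginals, has $f(t)=\varphi_t$ for all $t\le T$.*

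(b) $1>\varphi_1>\varphi_2>\dots>\varphi_T$.

(c) *Statement* (a) *holds with a square matrix of order $2T+1$.*

(d) *For every sufficiently large $N$, statement* (a) *holds with an $N\times N$ matrix and all marginals equal to $1/N$.*

PROOF. Each of (c) and (d) implies (a).

(a) ⇒ (b). We have $f(1)=1-\sum_j\min\{a_{+j}(1),s_j\}<1$. Whenever $f(t)>0$, both signs occur among the line errors, and Lemma 1(i) applies.

(b) ⇒ (c), (d). I. Choose numbers

$$1>\psi_0>\varphi_1>\psi_1>\dots>\psi_{T-1}>\varphi_T>\psi_T=0,$$

and put $m_n=\psi_{n-1}-\psi_n$. Choose $\delta>0$ with $\psi_t+\delta m_t<\varphi_t<\psi_t+(1-\delta)m_t$ for all $t\le T$.

For $\xi\in[\delta,1-\delta]^T$ we form a block-diagonal problem. Its $n$-th block is that of Lemma 2, with $w=q^{-n}\xi_n/(1-\xi_n)$ and with the marginals multiplied by $m_n$. For small $q$ these $T$ blocks have total $(1+q)\psi_0<1$. One balanced $1\times1$ block brings the total to one.

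As $q\to0$, the error of block $n$ tends to $m_n$ for $t<n$, to $m_n\xi_n$ for $t=n$, and to zero for $t>n$. Hence $f(t)\to\psi_t+m_t\xi_t$, uniformly in $\xi$. We fix $q$ so small that, for all $t\le T$,

$$f(t)<\varphi_t\ \text{ when }\xi_t=\delta,\qquad f(t)>\varphi_t\ \text{ when }\xi_t=1-\delta.\tag{4}$$

II. The values $f(1),\dots,f(T)$ are continuous in the data, and the cube is compact. So (4) persists when the zero weights are replaced by a small positive constant. For all large $N$ it also persists when the marginals are rounded to positive multiples of $1/N$ with total one.

The Poincaré–Miranda theorem (see Kulpa 1997) says that a continuous map from a $T$-cube to $\mathbb R^T$ has a zero if its $t$-th coordinate has opposite signs on the two $t$-th faces, for every $t$. It provides a point $\xi$ with $f(t)=\varphi_t$ for all $t\le T$. This proves (c).

III. Split row $i$ into $Nr_i$ rows and column $j$ into $Ns_j$ columns, each with marginal $1/N$. Spread $a_{ij}$ evenly over the resulting cells. All iterates are then spread in the same way, so the errors are unchanged. This proves (d). □

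If zero weights are allowed, the limit $\lambda\in[0,\varphi_T)$ can be prescribed as well. For small $\delta>0$, realize $\varphi_t-\lambda$ by a positive matrix with marginals of total $1-\lambda-2\delta$. Its error tends to zero by (1). Then adjoin two $1\times1$ blocks with the pairs of marginals $(\lambda+\delta,\delta)$ and $(\delta,\lambda+\delta)$. They add $\lambda$ at every step.

In particular, any closed condition on $(f(1),\dots,f(T))$ that is valid for all matrix sizes already follows from $1\ge f(1)\ge\dots\ge f(T)\ge0$. This remains true for doubly stochastic scaling of positive matrices.

**3. The Size of a Realization.** A $k\times k$ problem has about $k^2$ parameters, so one might expect order $\sqrt T$ to suffice in Theorem 1. It does not, because a squaring of the error requires a marginal of a matching size.

LEMMA 3 (SQUARING). *Let $t\ge3$, $f(t)>0$ and $f(t+1)\le f(t)^2$. Then the row and column marginals that are smaller than $2f(t-2)$ have a sum exceeding $f(t)^2/2$.*

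PROOF. By symmetry we take $t$ even. Call a line *light* if its marginal is smaller than $2f(t-2)$, and *heavy* otherwise. Let $M$ be the sum of the light marginals. From step $t-2$ on, the error of a heavy line is, in absolute value, at most half its marginal. It is therefore at most the current sum of that line.

I. The change $|a_{ij}(t)-a_{ij}(t-1)|$ is at most $a_{ij}(t-1)$ when column $j$ is heavy. It is at most $a_{ij}(t-1)+a_{ij}(t)$ when $j$ is light. Summing over the light rows gives the first of the bounds

$$\sum_{i\text{ light}}|e_i(t)|\le M,\qquad\sum_{j\text{ light}}|e_j(t-1)|\le M.\tag{5}$$

The second is the same argument one step earlier.

II. Put $x_i=e_i(t)/a_{i+}(t)$ and $y_j=\sum_{i\text{ heavy}}a_{ij}(t)x_i$. By (3),

$$Q:=\sum_{i\text{ heavy}}\frac{e_i(t)^2}{a_{i+}(t)}=-\sum_j\frac{e_j(t-1)}{s_j}\,y_j.$$

Heavy rows have $|x_i|\le1$, so $|y_j|\le s_j$. By (5), the light columns contribute at most $M$ to $Q$. Heavy columns have $|e_j(t-1)|/s_j\le1/2$, and (2) and (5) give $\sum_j|y_j|\le2f(t+1)+M$. Therefore

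$$Q\le f(t+1)+\tfrac32M.$$

III. Suppose that $M\le f(t)^2/2$. Then $Q\le\frac74f(t)^2$. But the Cauchy–Schwarz inequality and (5) give $Q\ge(2f(t)-M)^2\ge\frac94f(t)^2$, a contradiction. □

THEOREM 2 (SIZE). *If a $k\times\ell$ problem has $f(1)\le1/2$ and $0<f(t+1)\le f(t)^2$ for all $t<T$, then $T\le5(k+\ell)$.*

*Consequently, let $T_k$ be the largest $T$ such that every strictly decreasing sequence of $T$ numbers in $(0,1)$ begins the error curve of a $k\times k$ problem. Then $\lfloor(k-1)/2\rfloor\le T_k\le10k$.*

PROOF. Put $N=k+\ell$ and suppose that $T>5N$. For each of the $N+1$ steps $t=N,N+4,\dots,5N$, Lemma 3 provides a marginal in the open interval

$$\Big(\frac{f(t)^2}{2N},\ 2f(t-2)\Big).$$

Here $f(t)^2\le2^{-2^t}\le1/(4N)$. So the upper end of the next interval satisfies $2f(t+2)\le2f(t)^4\le f(t)^2/(2N)$. The $N+1$ intervals are thus disjoint, although there are only $N$ marginals.

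The sequence $2^{-2^t}$ now shows that $T_k\le10k$. The lower bound is Theorem 1(c), with lines split if necessary to reach order $k$. □

**4. Slow Time.** We fix the marginals and let the weights vary. Given weight matrices $A_n$ with errors $f_n$, and numbers $\beta_n\to\infty$, put $t_n(\theta)=2\lfloor\beta_n\theta\rfloor+2$. A function $F$ on $(0,\infty)$ is called a *profile* if, for some such choice,

$$f_n\big(t_n(\theta)\big)\to F(\theta)\quad\text{for almost every }\theta.$$

Functions that agree almost everywhere are identified.

A *pattern* is a set $E$ of cells that meets every line. Consider the nonnegative matrices supported on $E$ with column sums $s$. Their row sum vectors form a compact convex set $P_E$, which contains a positive vector. The strictly convex function $D(r\|p)=\sum_ir_i\log(r_i/p_i)$ has a unique minimizer $p^E>0$ on $P_E$. Interchanging rows and columns defines $q^E$, the minimizer of $D(s\|q)$. We put

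$$w^E_{ij}=\log\frac{p^E_i}{r_i}+\log\frac{q^E_j}{s_j},\qquad\lambda_E=\frac12\sum_i|p^E_i-r_i|.$$

LEMMA 4 (PATTERNS). (i) *Each ratio $p_i^E/r_i$ has the form $s_J/r_I$, each ratio $q^E_j/s_j$ has the form $r_I/s_J$, and $\lambda_E$ has the form $r_I-s_J$, for suitable sets $I$ and $J$.*

(ii) *Let $B\ge0$ be supported on $E$, with column sums $s_j$ and row sums $\rho_ir_i>0$. Suppose that numbers $\sigma_j$ satisfy $\rho_i\sigma_j\ge1$ on $E$, with equality wherever $b_{ij}>0$. Then $p_i^E=\rho_ir_i$ and $q_j^E=\sigma_js_j$.*

PROOF. (i) Take a matrix attaining $p^E$. Mass can be moved in either direction between two positive entries of a column. By optimality, $p_i^E/r_i$ is therefore constant on each connected component $I\times J$ of this matrix, and summation shows that the constant is $s_J/r_I$. The union of the components with $r_I>s_J$ gives the formula for $\lambda_E$. The claim on $q^E$ is symmetric.

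(ii) Every $p\in P_E$ satisfies $\sum_ip_i/\rho_i\le\sum_js_j\sigma_j=\sum_{i,j}b_{ij}/\rho_i=1$. Jensen's inequality gives $\sum_ir_i\log\big(p_i/(\rho_ir_i)\big)\le0$, so $(\rho_ir_i)$ is the minimizer. For $q^E$, apply the same argument to the matrix with entries $b_{ij}/\rho_i=b_{ij}\sigma_j$. □

We follow the iterates through their exponents

$$z^n_{ij}(\theta)=-\beta_n^{-1}\log a^n_{ij}\big(t_n(\theta)\big)\in[0,\infty].$$

Along a subsequence, $z^n(0)$ converges to some $C\in[0,\infty]^{k\times\ell}$. The next lemma therefore covers every profile.

LEMMA 5 (LIMIT DYNAMICS). *Suppose that $z^n(0)\to C$. Then $z^n$ converges locally uniformly to a continuous function $z\ge0$, where $z_{ij}\equiv\infty$ if $c_{ij}=\infty$. The zero set $E(\theta)$ of $z(\theta)$ is a pattern. Let $\theta^+\in(\theta,\infty]$ be the first later time at which $z$ vanishes in a cell outside $E(\theta)$.*

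(i) *On $(\theta,\theta^+)$ the function $z$ has the constant velocity $w^{E(\theta)}$, and $f_n(t_n(\cdot))$ converges to $\lambda_{E(\theta)}$.*

(ii) *The event times $\theta_0=0$, $\theta_{m+1}=\theta_m^+$ reach $\infty$ after finitely many terms.*

PROOF. I. Let $\mu$ be the smallest marginal. Every step after the first multiplies each entry by a factor of at least $\mu$. So for $t\ge2$, each line sum of $A_n(t)$ is at least $\mu$ times its marginal, and all further factors lie in $[\mu,1/\mu]$.

By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $z^n$ converges locally uniformly. The finite coordinates of the limit $z$ are Lipschitz. Its zero sets are patterns, since all line sums are at least $\mu^2$. We first prove (i) along such a subsequence.

II. Fix $\theta<\eta<\theta^+$, write $E=E(\theta)$, and drop the index $n$ from the iterates. Let $p(t)$ and $q(t)$ be the row and column sum vectors of $A(t)$. Let $B$ attain $p^E$, put $b'_{ij}=b_{ij}r_i/p_i^E$, and let $q'$ be the column sum vector of $B'$. For large $n$ the entries $a_{ij}(t)$ on $E$ are positive. For even $t$,

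$$\begin{aligned}\sum_{(i,j)\in E}b'_{ij}\log\frac{a_{ij}(t+2)}{a_{ij}(t)}&=D\big(r\|p(t)\big)-\sum_jq'_j\log\frac{q_j(t+1)}{s_j}\\&\ge D\big(r\|p(t)\big)-D(q'\|s)\\&\ge D\big(r\|p(t)\big)-D(r\|p^E).\end{aligned}$$

The two estimates are Gibbs' inequality and the log-sum inequality. We sum over the even steps with $t_n(\theta)\le t<t_n(\eta)$. All entries are at most one, so

$$\sum_t\Big(D\big(r\|p(t)\big)-D(r\|p^E)\Big)\le\beta_n\sum_{(i,j)\in E}b'_{ij}z^n_{ij}(\theta)=o(\beta_n).\tag{6}$$

III. During these steps the entries outside $E$ tend to zero uniformly, so $p(t)$ lies within $o(1)$ of $P_E$. Every summand in (6) is thus at least $-o(1)$. For fixed $\varepsilon>0$ and large $n$, the summands with $\|p(t)-p^E\|\ge\varepsilon$ exceed a positive constant, because the minimizer is unique. Hence $\|p(t)-p^E\|<\varepsilon$ for all but $o(\beta_n)$ of these even steps. Symmetrically, $\|q(t)-q^E\|<\varepsilon$ for all but $o(\beta_n)$ of the odd steps.

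The logarithms of the scaling factors are bounded. Summing them gives $z(\eta)=z(\theta)+(\eta-\theta)w^E$. Moreover, $f_n$ is close to $\lambda_E$ at all but $o(\beta_n)$ of the even steps. Since $f_n$ is monotone, it converges to $\lambda_E$ at every time in $(\theta,\theta^+)$. This proves (i) along the subsequence.

Now consider two continuous functions that start at $C$ and that, immediately after every time, move with the velocity belonging to their current zero set. They coincide, since agreement up to a time implies agreement slightly beyond it. So $z$ does not depend on the subsequence, and the whole sequence converges.

IV. Let $\theta_{m+1}<\infty$, $E=E(\theta_m)$ and $E'=E(\theta_{m+1})$. By III we can choose even steps $t$, depending on $n$, with $t/(2\beta_n)\to\theta_{m+1}$ and $p(t)\to p^E$. Any limit of the matrices $A_n(t)$ is supported on $E'$, so $p^E\in P_{E'}$. Therefore $D(r\|p^{E'})\le D(r\|p^E)$, with equality only if $p^{E'}=p^E$. The same holds for $q$.

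A cell in $E'\setminus E$ has $w_{ij}^E<0\le w_{ij}^{E'}$, so at least one of the two minimizers changes. Thus $D(r\|p^E)+D(s\|q^E)$ strictly decreases at every event. No pattern recurs, which proves (ii). □

For our constructions we prescribe the motion and read off the weights. A *schedule* divides an interval $[0,\Theta)$, where $\Theta\le\infty$, into finitely many half-open intervals, the *phases*. In each phase it partitions the rows and columns into *blocks* $I\times J$, with $I$ and $J$ nonempty.

Every row $i$ has a continuous potential $u_i$, and every column $j$ has a continuous potential $v_j$. The potentials start at zero, and have *slope* $\log(r_I/s_J)$ while the line belongs to the block $I\times J$. We put

$$c_{ij}=\sup_{0\le\theta<\Theta}\big(u_i(\theta)-v_j(\theta)\big)\in[0,\infty].$$

A cell is *tight* in a phase if $u_i-v_j=c_{ij}$ throughout that phase. The schedule is *admissible* if, in every phase, every block $I\times J$ carries a nonnegative matrix that is supported on tight cells and has column sums $s_j$ and row sums $r_is_J/r_I$.

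LEMMA 6 (SCHEDULES). *For an admissible schedule, the weights $a_{ij}=e^{-\beta c_{ij}}$ yield a profile as $\beta\to\infty$. On each phase this profile equals $\sum\max\{r_I-s_J,0\}$, summed over the blocks of that phase.*

PROOF. By admissibility in the first phase, $C$ has a zero in every line. The first two steps then change the weights by factors bounded away from zero and infinity. So Lemma 5 applies with this $C$.

Put $\tilde z_{ij}=c_{ij}-u_i+v_j\ge0$, and fix $\theta<\Theta$. Let $\rho_i=s_J/r_I$ and $\sigma_j=r_I/s_J$ on each current block. Immediately after $\theta$, the velocity of $\tilde z_{ij}$ is $\log(\rho_i\sigma_j)$. It is nonnegative on the zero set $E$ of $\tilde z(\theta)$, and it vanishes within blocks. Lemma 4(ii) shows that this velocity is $w^E$, and that $\lambda_E$ is the stated sum. The uniqueness argument in part III above gives $\tilde z=z$ on $[0,\Theta)$. □

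Admissibility is unaffected by a common rescaling of the marginals. We shall specify marginals with a convenient total $h$, and divide by $h$ at the end.

**5. Approximation by Profiles.** Let

$$\Delta(k,\ell)=\sup_\Phi\ \inf_F\ \operatorname*{ess\,sup}_{\theta>0}|F(\theta)-\Phi(\theta)|.$$

Here $\Phi$ ranges over the nonincreasing functions from $(0,\infty)$ to $[0,1]$, and $F$ ranges over the profiles of $k\times\ell$ problems with arbitrary marginals.

THEOREM 3 (APPROXIMATION). *For all $k,\ell\ge2$,*

$$\frac1{2(k+1)(\ell+1)}\le\Delta(k,\ell)\le\frac1{2(k-1)(\ell-1)}.$$

*For the upper bound, a single pair of marginals serves all functions $\Phi$.*

PROOF. The upper bound comes from a two-digit counter. One row at a time collects the small columns, and then gives them up so that the next row can collect them again.

I. Put $d=\ell-1$. Number the rows $0,\dots,k-1$ and the columns $0,\dots,d$. The marginals, of total $h=(k-1)d+\frac14$, are

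$$r_0=s_0=\tfrac14,\qquad r_1=\dots=r_{k-1}=d,\qquad s_1=\dots=s_{d-1}=1,\qquad s_d=(k-2)d+1.$$

The phases are indexed by the pairs $(a,b)$ with $1\le a\le k-1$ and $0\le b\le d-1$, in lexicographic order. They are followed by a final phase in which all lines form one block.

In phase $(a,b)$, the *slow block* is $\{0,\dots,a-1\}\times\{b+1,\dots,d\}$. The remaining lines form one block if $b=0$ or $a=k-1$. Otherwise they form the two blocks

$$\{a\}\times\{1,\dots,b\}\qquad\text{and}\qquad\{a+1,\dots,k-1\}\times\{0\}.$$

The lengths of the phases are arbitrary. Phases of length zero are omitted, and so are all phases after an infinite one.

The slow block has negative slope, and the other blocks of phase $(a,b)$ have positive slope. In the last display, the ratio $r_I/s_J$ is at most $d$ for the first block and at least $4d$ for the second. Thus column $0$ always has the largest slope, and column $d$ always has the smallest.

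II. Three kinds of cells are tight.

*Column $0$.* The difference $u_i-v_0$ never increases. So cell $(i,0)$ is tight for as long as row $i$ has not left the block of column $0$. Row $k-1$ never leaves it.

*Column $d$.* The difference $u_i-v_d$ never decreases, and a row that joins the block of column $d$ stays there. From then on, cell $(i,d)$ is tight.

*Columns $j=1,\dots,d-1$.* Define the *holder* of column $j$ in phase $(a,b)$ to be row $a$ if $j\le b$, and row $a-1$ if $j>b$. In the final phase the holder is row $k-1$. Before row $i$ becomes the holder, either it has the largest slope or column $j$ has the smallest, so $u_i-v_j$ does not decrease. While it is the holder, the two lines share a block. Afterwards row $i$ has the smallest slope, so $u_i-v_j$ does not increase. Hence cell $(i,j)$ is tight while row $i$ is the holder.

III. The schedule is admissible. In a block with a single row or a single column, all cells are tight by II, and the required matrix exists. There remain the slow block for $a\ge2$ and the block of the final phase.

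In each of these $s_J/r_I\ge1$. So the holder, which is row $a-1$ or row $k-1$, has a required sum of at least $d$. Let it supply all columns of the block other than column $d$. These need at most $d-\frac34$ in total. Put the rest of the holder's sum, and the whole sum of every other row, into column $d$. Only tight cells have been used.

IV. By Lemma 6, phase $(a,b)$ has the level $(k-a)d-b-\frac14$, and the final phase has level zero. The successive levels are

$$h-\tfrac12,\quad h-\tfrac32,\quad\dots,\quad\tfrac74,\quad\tfrac34,\quad0.$$

Every number in $[0,h]$ is within $\frac12$ of one of them. Round $h\Phi$ to the nearest level, with ties rounded down. The result is a nonincreasing step function, and we take its intervals of constancy as the phases. After division by $h$, the profile is within $1/(2h)$ of $\Phi$. This proves the upper bound.

V. For the lower bound put $N=(k+1)(\ell+1)$. For $0<\xi_1<\dots<\xi_N$, let $\Phi_\xi$ start at one and drop by $1/N$ at each $\xi_m$. A profile at distance less than $1/(2N)$ from $\Phi_\xi$ cannot be constant near any $\xi_m$. By Lemma 5, each $\xi_m$ must be one of its event times. We show that this is possible only for a null set of vectors $\xi$.

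For each finite event time $\theta_{m+1}$, choose a cell $(i,j)\in E(\theta_{m+1})\setminus E(\theta_m)$. Then $c_{ij}$ is finite, and

$$c_{ij}+\sum_{l=0}^m(\theta_{l+1}-\theta_l)\,w_{ij}^{E(\theta_l)}=0,\qquad w_{ij}^{E(\theta_m)}<0.\tag{7}$$

By Lemma 4(i), every coefficient in (7) has the form $\log(s_{J_1}/r_{I_1})+\log(r_{I_2}/s_{J_2})$.

Let the *type* of the profile record the number of events, the chosen cells, the sets $I_1,J_1,I_2,J_2$ for each coefficient, and the positions of $\xi_1,\dots,\xi_N$ among the event times. There are countably many types. For a fixed type, the equations (7) can be solved successively for $\theta_1,\theta_2,\dots$. They express $\xi$ as a smooth function of $(C,r,s)$, defined on the open subset of $\mathbb R^{k\ell+k+\ell}$ where the marginals are positive and the last coefficient of each equation is negative. Infinite entries of $C$ do not occur in (7) and may be replaced by zero.

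Since $k\ell+k+\ell<N$, the image of this function is a null set in $\mathbb R^N$. Choose $\xi$ outside the union of all these images. Then every profile has distance at least $1/(2N)$ from $\Phi_\xi$. □

**6. Terraces.** A *terrace* of a profile is a maximal interval on which it is constant. Its level has the form $r_I-s_J$, like the limit in (1). On a terrace of positive level, the procedure thus behaves for a long time as if no fit existed. Only about $k^2$ terraces can be timed freely, but many more can occur.

THEOREM 4 (TERRACES). *Let $k\ge3$. Every profile of a $k\times k$ problem has at most $4^k$ terraces.*

*Conversely, there are rational marginals and a nonnegative integer $k\times k$ matrix $C$ such that the positive weights $e^{-\beta c_{ij}}$ yield a profile with at least $2^{k-2}$ terraces of positive level. Among its levels are all numbers $y/3$, where $y$ is the right endpoint of an interval in stage $k-2$ of the middle-thirds Cantor construction. For every $\varepsilon>0$ and all sufficiently large $\beta$, the error spends at least $2\beta$ consecutive steps within $\varepsilon$ of each of these levels.*

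PROOF. The upper bound follows from Lemmas 4(i) and 5, because a profile is monotone and there are $4^k$ pairs $(I,J)$.

I. Put $d=k-2$ and $M=3^d$, and number the rows and the columns $0,\dots,d+1$. The marginals, of total $3M$, are

$$r_m=s_m=3^m\quad(m<d),\qquad r_d=s_{d+1}=\frac{3M+1}2,\qquad r_{d+1}=s_d=M.$$

For $0\le\tau\le2^d$ and $m<d$, let $T_m(\tau)$ be the distance from $\tau$ to $2^{m+1}\mathbb Z$. Define

$$U_m=T_m,\quad V_m=-T_m\quad(m<d),\qquad U_d=V_d=\tau,\qquad U_{d+1}=V_{d+1}=-\tau.$$

Let $p=\sum_{m<d}b_m2^m$ have the binary digits $b_m$, and put $x_p=\sum_{m<d}b_m3^m<M/2$. On $(p,p+1)$ the function $T_m$ has slope $(-1)^{b_m}$.

In phase $p$, the *rising block* consists of the rows and columns whose functions $U_i$ and $V_j$ have slope $+1$ on $(p,p+1)$. It has row total $2M-x_p$ and column total $M+x_p$. The other lines form the *falling block*, in which these totals are interchanged. The two blocks therefore have the slopes $\pm\log\kappa_p$, where

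$$\kappa_p=\frac{2M-x_p}{M+x_p}\in(1,2].$$

Give phase $p$ the length $1/\log\kappa_p$, and let $\tau(\theta)$ run linearly from $p$ to $p+1$ during it. The potentials of this schedule are $U_i(\tau(\theta))$ and $V_j(\tau(\theta))$. Hence

$$c_{ij}=\max_{0\le\tau\le2^d}\big(U_i(\tau)-V_j(\tau)\big),$$

which is a nonnegative integer.

II. In every phase, each line with index $m<d$ is joined by a tight cell to a line of larger index, which we call its *parent*. To see this, let $\nu\in[0,2^d]$ be the multiple of $2^{m+1}$ nearest to the points of $(p,p+1)$. On this interval $T_m(\tau)=|\tau-\nu|$.

- If $\nu=0$, then $T_m-\tau$ equals its maximum $0$. The cells $(m,d)$ and $(d+1,m)$ are tight.
- If $\nu=2^d$, then $T_m+\tau$ equals its maximum $2^d$. The cells $(m,d+1)$ and $(d,m)$ are tight.
- Otherwise $\nu$ is an odd multiple of $2^l$, with $m<l<d$. The distance from $\tau$ to the odd multiples of $2^l$ is $2^l-T_l(\tau)$, and these multiples lie in $2^{m+1}\mathbb Z$. So $T_m+T_l\le2^l$ everywhere, with equality on $(p,p+1)$. The cells $(m,l)$ and $(l,m)$ are tight.

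A tight cell joins lines of equal slope, so a line and its parent lie in the same block. The cells $(d,d)$ and $(d+1,d+1)$ are always tight.

III. The schedule is admissible. Fix a phase and a block. Its required row sums are $\rho r_i$, for some $\rho\in[\frac12,2]$. For each $m<d$, the block contains exactly one of row $m$ and column $m$. Treat these lines in increasing order of $m$. In the cell joining a line to its parent, put the required sum of the line, less what has already been put into that line.

By induction, each such amount lies between zero and the required sum of the line. Indeed, row $m$ has previously received at most $\sum_{l<m}3^l<3^m/2\le\rho3^m$. Column $m$ has previously received at most $2\sum_{l<m}3^l<3^m$.

Likewise, the last column of the block, $d$ or $d+1$, has received less than $M$. Complete its sum in the diagonal cell $(d,d)$ or $(d+1,d+1)$. The last row then has the right sum too, because the required row and column totals agree.

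IV. By Lemma 6, the normalized level of phase $p$ is

$$\frac{M-2x_p}{3M}=\frac13\Big(1-\sum_{m<d}2b_m3^{m-d}\Big).$$

As $p$ runs through $0,\dots,2^d-1$, the bracket runs downwards through the right endpoints in stage $d$ of the Cantor construction. Each phase has length at least $1/\log2>1$, and a unit of slow time corresponds to $2\beta$ steps. The last claim follows from the monotonicity of $f$. □

EXAMPLE. For $k=3$ the construction gives

$$C=\begin{pmatrix}2&0&2\\2&0&4\\0&0&0\end{pmatrix},\qquad r=\tfrac19(1,5,3),\qquad s=\tfrac19(1,3,5).$$

For large $\beta$, the error stays near $1/3$ for about $2\beta/\log2$ steps, and then near $1/9$ for about $2\beta/\log(5/4)$ steps. Its limit is zero, since all weights are positive.

We have not determined the best constant in Theorem 2, the exact exponential rate in Theorem 4, or all the restrictions that Lemma 1(ii) exemplifies for sequences with repeated values.

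## REFERENCES

AAS, E. (2014). Limit points of the iterative scaling procedure. *Annals of Operations Research* **215** 15–23.

CHAKRABARTY, D. and KHANNA, S. (2021). Better and simpler error analysis of the Sinkhorn–Knopp algorithm for matrix scaling. *Mathematical Programming* **188** 395–407.

COHEN, A. and NATHANSON, M.B. (2020). Sinkhorn limits in finitely many steps. *Linear Algebra and its Applications* **589** 1–8.

CSISZÁR, I. and TUSNÁDY, G. (1984). Information geometry and alternating minimization procedures. *Statistics and Decisions*, Supplement **1** 205–237.

GIETL, C. and REFFEL, F.P. (2013). Accumulation points of the iterative proportional fitting procedure. *Metrika* **76** 783–798.

GREENBAUM, A., PTÁK, V. and STRAKOŠ, Z. (1996). Any nonincreasing convergence curve is possible for GMRES. *SIAM Journal on Matrix Analysis and Applications* **17** 465–469.

HAYASHI, K., HIRAI, H. and SAKABE, K. (2024). Finding Hall blockers by matrix scaling. *Mathematics of Operations Research* **49** 2166–2179.

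HE, K. (2026). Global Sinkhorn convergence and spectral stability of matrix scaling. arXiv:2611.08963.

KULPA, W. (1997). The Poincaré–Miranda theorem. *American Mathematical Monthly* **104** 545–550.

LÉGER, F. (2021). A gradient descent perspective on Sinkhorn. *Applied Mathematics and Optimization* **84** 1843–1855.

PUKELSHEIM, F. (2014). Biproportional scaling of matrices and the iterative proportional fitting procedure. *Annals of Operations Research* **215** 269–283.

PUKELSHEIM, F. and SIMEONE, B. (2009). *On the Iterative Proportional Fitting Procedure: Structure of Accumulation Points and $L_1$-Error Analysis.* Preprint 05/2009, Institut für Mathematik, Universität Augsburg.

WANG, G. (2026a). Sharp $O(1/k)$ convergence rate for the Sinkhorn algorithm via a local analysis. arXiv:2606.28973.

WANG, G. (2026b). Effective dynamics of the Sinkhorn algorithm in the regime of low entropy regularization. arXiv:2607.00665.

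ZADEH, N. (1973). A bad network problem for the simplex method and other minimum cost flow algorithms. *Mathematical Programming* **5** 255–266.
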